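# Stabilizer Fidelity Calculation by Pauli Rotations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamaguchi, Hamada and Yoshioka showed that the stabilizer fidelity of an $n$-qubit pure state, given by its amplitudes, can be computed in $\mathcal O(|\mathcal S_n|)$ time and $\mathcal O(2^n)$ space. Here $\mathcal S_n$ is the set of stabilizer states, and arithmetic has unit cost. We give a short proof of this theorem. Up to phase, each stabilizer state arises in exactly one way from a computational basis state and $n$ Pauli rotations, the $k$-th of which is taken from a fixed list of length $2^k+1$. Trying all choices depth-first yields all the overlaps. When only the maximal overlap is wanted, a planar convex hull computation lowers the time to $\mathcal O(n|\mathcal S_n|/2^n)$ in the same model.

## 1 Introduction

The stabilizer fidelity and the stabilizer extent measure how far a pure state is from the stabilizer states, and they enter the cost of simulating near-Clifford circuits [3]. Both are defined by optimization over $\mathcal S_n$, a set of size $2^{\Theta(n^2)}$. Hamaguchi, Hamada and Yoshioka [1] compute the extent by column generation (CG). Their central result [1, Theorem 3] is that the fidelity can be found in constant time per stabilizer state and $\mathcal O(2^n)$ space, although a single overlap is a sum of up to $2^n$ terms.

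The simplest earlier proof we know is theirs, which also appears in the later version with Marumo [2]. It starts from the expansion of stabilizer states by quadratic forms on affine subspaces [4, 5]. It makes the parameters unique, counts them with the $q$-binomial theorem, and converts the exponents from $\mathbb F_2$ to integers. It then analyzes a recursion that is run separately on every affine subspace.

In this work, we prove the same theorem from the definition of a stabilizer state, using one elimination step and a geometric series. The only result we quote for it is the value of $|\mathcal S_n|$, which the earlier proof also quotes. Table 1 compares the two arguments.

Table 1: Ingredients of the two proofs of [1, Theorem 3].

| | Refs. [1, 2] | This work |
|---|---|---|
| quoted results | size of $\mathcal S_n$; quadratic form expansion; number of echelon matrices; $q$-binomial theorem | size of $\mathcal S_n$ |
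| objects enumerated | dimensions, subspaces, cosets, quadratic and linear forms | $n$ independent counters and an array index |
| phases | conversion of exponents from $\mathbb F_2$ to $\mathbb Z$ | no conversion |
| running time | a recurrence, summed over affine subspaces | a geometric series |

Our tools are standard. The rotations we use are known as Clifford transvections [6], and Koenig and Smolin [7] use transvections to index the Clifford group. Commuting Pauli operators are commonly diagonalized by eliminating their $X$-parts [8, 9], and this has been done with sums of two Pauli operators [10] and with $\pi/4$ rotations [11]. Depth-first search with shared partial results comes from [1]. Treating a whole stabilizer basis at once comes from [12], where a Walsh–Hadamard transform costs $\mathcal O(n)$ per state and also handles mixed states.

What we add is that the elimination can be done with *fixed* lists of rotations whose lengths are exactly the factors $2^k+1$ of $|\mathcal S_n|$. We are not aware of an earlier statement of this enumeration, or of the improved time bound that it leads to.

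Section 2 fixes notation. Section 3 presents the enumeration and the main theorem, and Section 4 gives the improved bound. Section 5 discusses limitations. The complete proof of the main theorem is in Appendices A.1 and A.2.

## 2 Preliminaries

A *Pauli operator* is an element of $\{\pm1,\pm i\}\cdot\{I,X,Y,Z\}^{\otimes n}$. Any two Pauli operators commute or anticommute. The *flip vector* $a(g)\in\mathbb F_2^n$ of a Pauli operator $g$ marks the qubits on which $g$ has a factor $X$ or $Y$. Thus
$$
g|x\rangle\propto|x+a(g)\rangle\quad(x\in\mathbb F_2^n),\qquad a(gh)=a(g)+a(h).
$$
The *level* of $g$ is the largest $j\in\{1,\dots,n\}$ with $a(g)_j=1$. It is $0$ if $a(g)=0$, that is, if $g$ is diagonal.

A *stabilizer state* is a unit vector that spans the common fixed space of an abelian group of Pauli operators. We identify states that differ by a global phase. The set $\mathcal S_n$ of $n$-qubit stabilizer states has size [8]
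$$
|\mathcal S_n|=2^n\prod_{k=1}^n(2^k+1). \tag{1}
$$
The *stabilizer fidelity* of $|\psi\rangle$ is $F(\psi):=\max_{\phi\in\mathcal S_n}|\langle\phi|\psi\rangle|^2$ [3]. Our input is the array $b\in\mathbb C^{2^n}$ with $b_x=\langle x|\psi\rangle$, which need not be normalized.

For a Hermitian Pauli operator $P$, define the *rotation*
$$
U_P:=e^{i\pi P/4}=\frac{I+iP}{\sqrt2}.
$$
It satisfies $U_P^\dagger=U_{-P}$ and $U_P^2=iP$. Moving a Pauli operator $h$ past $U_P^\dagger$ therefore gives
$$
U_PhU_P^\dagger=\begin{cases}h&\text{if } hP=Ph,\\ iPh&\text{if } hP=-Ph.\end{cases} \tag{2}
$$
In particular, rotations conjugate Pauli operators to Pauli operators, and so map stabilizer states to stabilizer states.

As in the analysis of [1], we count operations rather than bits. Exact arithmetic, comparisons, and operations on $\mathcal O(n)$-bit indices take unit time, and each number or index takes unit space.

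## 3 Simplifying the Exact Stabilizer Fidelity Calculation

### 3.1 Core Subroutine: Rotating the State Vector

For $k=1,\dots,n$, define the list
$$
\mathcal L_k:=\{I^{\otimes n}\}\ \cup\ \Bigl(\{I,X\}^{\otimes(k-1)}\otimes\{X,Y\}\otimes I^{\otimes(n-k)}\Bigr),
$$
which has $2^k+1$ members. These lists enumerate the stabilizer states, as we prove in Appendix A.1.

**Theorem 1.** *Up to global phases, the vectors*
$$
U_{P_1}^\dagger U_{P_2}^\dagger\cdots U_{P_n}^\dagger|x\rangle\qquad(P_k\in\mathcal L_k,\ x\in\mathbb F_2^n) \tag{3}
$$
*are exactly the $n$-qubit stabilizer states, each occurring once.*

For $n=1$, the choices $P_1=I,X,Y$ give the eigenbases of $Z,Y,X$, respectively.

The overlap of the state (3) with $|\psi\rangle$ is the $x$-th entry of $U_{P_n}\cdots U_{P_1}b$. Hence the last rotation, which is one pass over an array of length $2^n$, produces $2^n$ overlaps. Algorithm 1 shares the earlier rotations by depth-first search.

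> **Algorithm 1:** Stabilizer fidelity by Pauli rotations
>
> **Input:** the array $b$ of amplitudes of $|\psi\rangle$
>
> **Output:** $F(\psi)$

```
procedure Search(k):
    if k > n:
        F ← max(F, max_x |b_x|²)     /* b holds 2^n overlaps */
    else:
        for P in L_k:
            b ← U_P b                /* in place */
            Search(k + 1)
            b ← U_P† b               /* undo */

F ← 0;  Search(1);  return F
```

This gives the main theorem, which is [1, Theorem 3]. The cost is counted in Appendix A.2.

**Theorem 2.** *Given the amplitudes of any $|\psi\rangle\in\mathbb C^{2^n}$, Algorithm 1 evaluates the overlap with each stabilizer state once and returns $F(\psi)$. It uses $\mathcal O(|\mathcal S_n|)$ time and $\mathcal O(2^n)$ space in the unit-cost model.*

Deleting the identity from every list also recovers the intermediate result [1, Theorem 2], which our proof of the main theorem does not need. See Appendix A.3.

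**Corollary 1.** *For any $p\in\mathbb C^{2^n}$, the value*
$$
\max_{Q\in\mathbb F_2^{n\times n},\ c\in\mathbb F_2^n}\Bigl|\sum_{x\in\mathbb F_2^n}(-1)^{x^\top Qx}\,i^{c^\top x}\,p_x\Bigr| \tag{4}
$$
*can be computed in $\mathcal O(2^{n+n(n+1)/2})$ time and $\mathcal O(2^n)$ space in the unit-cost model.*

### 3.2 Use in the CG Method

The CG method of [1, Algorithm 1] consults the overlap subroutine for two purposes. It starts from stabilizer states having large overlap with $|\psi\rangle$. In each iteration, it asks for the states $\phi$ with $|\langle\phi|y\rangle|>1$, where $y$ is the current dual vector.

Algorithm 1 serves both purposes, because it meets every overlap together with its label $(P_1,\dots,P_n,x)$. The column belonging to a selected label is obtained from (3) in $\mathcal O(n2^n)$ time. Storage for the selected columns is additional, as it is in [1].

## 4 Faster Calculation of the Maximal Overlap

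If only the maximum is wanted, the loop over $\mathcal L_n$ can be avoided. That loop combines every entry in one half of the array with every entry in the other half, and finding the best combination is a problem about two point sets in the plane. Appendix B solves it with convex hulls. Planar geometry of amplitudes was used in [1, Appendix A.3] for a different purpose, namely a pruning bound.

**Theorem 3.** *Given the amplitudes of any $|\psi\rangle\in\mathbb C^{2^n}$, the value $F(\psi)$ can be computed in $\mathcal O(n|\mathcal S_n|/2^n)$ time and $\mathcal O(2^n)$ space in the unit-cost model.*

## 5 Discussion

We have derived the complexity bound of [1] by reading the product formula (1) as a search tree. Each factor $2^k+1$ is the choice of one rotation, and the factor $2^n$ is the length of the array. Treating the last choice geometrically improves the worst-case time bound for the maximum by a factor of order $2^n/n$.

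These are operation counts for pure states in exact arithmetic. In floating point, undoing rotations accumulates rounding errors. Keeping one array per depth avoids the undoing, at the price of $\mathcal O(n2^n)$ space. We have run no numerical experiments, and we make no claim about practical speed relative to the pruned search of [1, 2]. Their separate reduction for real states is not treated here. It would be interesting to find effective pruning bounds for our tree.

## A Overlaps by Pauli Rotations

### A.1 Enumerating the Stabilizer States

**Theorem 1** (restated)**.** *Up to global phases, the vectors (3) are exactly the $n$-qubit stabilizer states, each occurring once.*

*Proof.* Call an abelian group of Pauli operators *$k$-reduced* if all its elements of level at most $k$ are diagonal. Every such group is $0$-reduced. We claim that if $G$ is $(k-1)$-reduced, then $U_PGU_P^\dagger$ is $k$-reduced for some $P\in\mathcal L_k$.

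If $G$ has no element of level $k$, take $P=I$. Otherwise, fix $g\in G$ of level $k$. Two members of $\mathcal L_k$ have the flip vector $a(g)$. Up to phase, they differ by a factor $Z$ on qubit $k$, and this factor anticommutes with $g$. So one of the two anticommutes with $g$, and we take it as $P$.

Write $h':=U_PhU_P^\dagger$. By (2), $g'=iPg$, which is diagonal because $a(P)=a(g)$. Each $h\in G$ falls into one of three cases.

- If $h$ is diagonal, it commutes with $g$ and with the diagonal operator $iPg$, and hence with $P$. So $h'=h$ is diagonal.
- If $h$ has level $k$, then $d:=g^{-1}h\in G$ has level below $k$ and is thus diagonal. By the first case, $h'=g'd$ is diagonal.
- If $h$ has level above $k$, then so does $h'\in\{h,iPh\}$, since $P$ acts only on the first $k$ qubits.

This proves the claim.

Now let $|\phi\rangle$ span the fixed space of an abelian group $G$ of Pauli operators. Applying the claim for $k=1,\dots,n$ gives $U=U_{P_n}\cdots U_{P_1}$ such that $UGU^\dagger$ consists of diagonal matrices. The fixed space of this group is spanned by computational basis vectors, and it is also the line through $U|\phi\rangle$. Hence $U|\phi\rangle\propto|x\rangle$ for some $x$, so $|\phi\rangle$ occurs in (3).

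Conversely, every vector in (3) is a stabilizer state, because $|x\rangle$ is one and rotations preserve $\mathcal S_n$. By (1), there are exactly $|\mathcal S_n|$ labels $(P_1,\dots,P_n,x)$, so no state occurs twice. $\square$

### A.2 Counting the Operations

**Theorem 2** (restated)**.** *Algorithm 1 evaluates the overlap with each stabilizer state once and returns $F(\psi)$, in $\mathcal O(|\mathcal S_n|)$ time and $\mathcal O(2^n)$ space in the unit-cost model.*

*Proof.* Each call of `Search` leaves the array as it found it. At the leaf $(P_1,\dots,P_n)$, the array therefore holds the numbers $\langle x|U_{P_n}\cdots U_{P_1}|\psi\rangle$. Correctness follows from Theorem 1.

The rotation $U_I$ is a scalar. Any other $P\in\mathcal L_k$ is specified by a $k$-bit counter, and $U_P$ acts separately on the disjoint pairs $(u,v)=(b_x,b_{x+a(P)})$ with $x_k=0$:
$$
(u,v)\mapsto\frac{(u+iv,\ v+iu)}{\sqrt2}\qquad\text{or}\qquad(u,v)\mapsto\frac{(u+v,\ v-u)}{\sqrt2}, \tag{5}
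$$
according as the $k$-th factor of $P$ is $X$ or $Y$. So a rotation or its inverse can be applied in place in $\mathcal O(2^n)$ time. The algorithm stores one array and a stack of $\mathcal O(n)$ indices, which proves the space bound.

The search tree has $\prod_{k=1}^n(2^k+1)=|\mathcal S_n|/2^n$ leaves. Every inner node has at least two children, so the number of nodes is less than twice the number of leaves. Each node accounts for at most one rotation, one inverse rotation and one scan of the array, which together take $\mathcal O(2^n)$ time. The total is $\mathcal O(|\mathcal S_n|)$. $\square$

### A.3 States of Full Support

Problem (4) is phrased in terms of quadratic forms. To translate it, we quote the following fact [4, Theorem 5], [5, Section 5]: up to phase, the vectors $2^{-n/2}\sum_x(-1)^{x^\top Qx}i^{c^\top x}|x\rangle$ are exactly the stabilizer states with no zero amplitude. It is used nowhere else in this paper.

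*Proof of Corollary 1.* Put $b_x=2^{n/2}\,\overline{p_x}$. Then (4) is the maximum of $|\langle\phi|\psi\rangle|$ over the stabilizer states with no zero amplitude.

Suppose that exactly $r$ of the operators $P_k$ in (3) differ from the identity. Their levels are distinct, so their flip vectors are linearly independent. Expanding the product in (3) thus gives $2^r$ distinct basis vectors with nonzero coefficients. The states we want are therefore those with $r=n$.

Run Algorithm 1 with the lists $\mathcal L_k\setminus\{I\}$. The tree now has $\prod_{k=1}^n2^k=2^{n(n+1)/2}$ leaves, and every inner node still has at least two children. The count in Appendix A.2 gives the stated bounds. $\square$

## B Proof of Theorem 3

We use two textbook facts [13, Sections 1.1 and 13.3].

- The convex hull of $m$ points in the plane can be computed in $\mathcal O(m\log m)$ time and $\mathcal O(m)$ space.
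- The Minkowski sum of two convex polygons with $m$ vertices in total is a convex polygon with at most $m$ vertices, and it can be computed in $\mathcal O(m)$ time and space.

Here a segment counts as a polygon with two edges, and adding a single point is a translation.

**Theorem 3** (restated)**.** *The value $F(\psi)$ can be computed in $\mathcal O(n|\mathcal S_n|/2^n)$ time and $\mathcal O(2^n)$ space in the unit-cost model.*

*Proof.* Consider a call `Search(n)` with current array $b$, and define two subsets of $\mathbb C$:
$$
B_0:=\{b_x\mid x_n=0\},\qquad B_1:=\{\pm b_y,\ \pm ib_y\mid y_n=1\}.
$$
Any two indices $x,y$ with $x_n=0$ and $y_n=1$ are paired by the two members of $\mathcal L_n$ with flip vector $x+y$. By (5), the four resulting entries have moduli $|b_x\pm ib_y|/\sqrt2$ and $|b_x\pm b_y|/\sqrt2$. Including $P=I$, the largest squared modulus found during this call is
$$
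\max\Bigl\{\ \max_x|b_x|^2,\ \ \tfrac12\max_{z\in B_0+B_1}|z|^2\ \Bigr\}. \tag{6}
$$
The function $|z|^2$ is convex. Its maximum over $B_0+B_1$ therefore equals its maximum over the vertices of
$$
\operatorname{conv}(B_0+B_1)=\operatorname{conv}B_0+\operatorname{conv}B_1 .
$$
Both $B_0$ and $B_1$ have $\mathcal O(2^n)$ points, so the two facts above evaluate (6) in $\mathcal O(n2^n)$ time and $\mathcal O(2^n)$ space.

Replace each call `Search(n)` by an update of $F$ with the value (6), reusing the workspace. The shortened tree has $\prod_{k=1}^{n-1}(2^k+1)<|\mathcal S_n|/4^n$ leaves and fewer than twice as many nodes. Each node costs $\mathcal O(n2^n)$, so the total time is $\mathcal O(n|\mathcal S_n|/2^n)$. $\square$
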